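\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf Robust predictive stabilization of discrete switched affine systems with a unit input delay: a proof via one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers discrete-time switched affine systems with polytopic uncertainties, whose switching input acts with a delay of one step. Portilla, Albea and Seuret showed that, if certain matrix inequalities hold at the vertices of the polytopes, a predictive min-switching law exponentially stabilizes a Lyapunov sublevel set built around a nominal limit cycle. We give a simpler proof of their theorem, after correcting a misprint in the definition of that set. The Lyapunov inequality follows from evaluating the matrix of the hypothesis on a single vector, with no auxiliary lemma, matrix inverse, Schur complement or S-procedure. Under the same hypotheses, we also show that the set is reached in finite time and is exponentially stable for the Euclidean distance. A scalar example shows that the correction is needed.
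\end{abstract}

\section{Introduction}
In a switched affine system, such as a model of a power converter, the controller acts by choosing one of finitely many affine dynamics. In discrete time, it is generally impossible to hold the state at a prescribed point in this way, and a limit cycle becomes the natural target. Stabilization to a limit cycle was studied in \cite{egidio}. Min-switching state feedback and robust limit cycles for uncertain models were developed in \cite{serieye}, and bounded disturbances were treated in \cite{seuret}.

A delay in the switching signal forces the controller to select a mode before it knows the state on which that mode will act. With an exact model, this state can be predicted \cite{portilla24}. With an uncertain model, the prediction carries an error, which the stability analysis has to absorb.

Recently, Portilla, Albea and Seuret \cite[Theorem~2]{portilla26} obtained sufficient stability conditions for a unit delay and polytopic uncertainties, using a Lyapunov function that includes the prediction error. Their proof, the only one we know of, is prepared by three lemmas on the predictor. It removes a cross term by completing a square, which introduces the inverse of a decision variable. It then applies an S-procedure, and finally eliminates the inverse by a Schur complement.

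In this work, we show that these manipulations can be dropped. We evaluate the matrix of the hypothesis on a vector containing both the present and the next values of the Lyapunov coordinates. The result is exactly the slack in the desired Lyapunov inequality, minus a term that the switching law makes nonnegative. This proves the theorem under unchanged hypotheses, with the same rate and the same attractor (up to the misprint described in Remark~\ref{rem:statement}).

The control law, the matrix conditions and the Lyapunov function are those of \cite{portilla26}. Comparing the minimizing index with the next index of the cycle is the usual argument for min-switching laws \cite{serieye,seuret}. Testing a matrix inequality on a state together with its successor is familiar from the slack-variable approach \cite{oliveira}, and the resulting scalar inequality is of the kind used for quadratic boundedness \cite{alessandri}. Our contribution is the test vector and identity \eqref{eq:identity}, together with the finite-time and Euclidean estimates drawn from them.

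\textbf{Notation:} We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, and $M\succ0$ ($M\succeq0$) when $M$ is positive definite (semidefinite). The symbol $\star$ stands for a block determined by symmetry, $\operatorname{Co}$ for the convex hull, and $\col(\cdot)$ for a stacked column vector. The Euclidean norm is $\|x\|$, and $\|x\|_P^2=x^\top Px$. Along a trajectory, $x$ and $x^+$ abbreviate $x(k)$ and $x(k+1)$.

\section{Problem formulation}
\subsection{Uncertain system with a delayed switching input}
The plant is
\begin{equation}\label{eq:plant}
x^+=(\bar A_\sigma+\delta A_\sigma)x+\bar B_\sigma+\delta B_\sigma,\qquad \sigma^+=u_\sigma,
\end{equation}
with state $x\in\R^n$, active mode $\sigma\in\mathbb K=\{1,\dots,K\}$ and input $u_\sigma\in\mathbb K$. For each $m\in\mathbb K$, the nominal data $\bar A_m\in\R^{n\times n}$ and $\bar B_m\in\R^n$ are known. The uncertainties may change arbitrarily with time, subject to
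\begin{equation}\label{eq:polytope}
[\delta A_m,\delta B_m]\in\operatorname{Co}\big([\delta A_m^\ell,\delta B_m^\ell]\big)_{\ell\in\mathbb L},
\end{equation}
where $\mathbb L$ is finite and the vertices are known.

\subsection{Nominal limit cycle}
Fix a cycle $\nu$, that is, a periodic sequence in $\mathbb K$, with minimal period $N_\nu$. Let $\mathbb D_\nu=\{1,\dots,N_\nu\}$, and let $\lfloor i\rfloor_\nu$ be the element of $\mathbb D_\nu$ congruent to $i$ modulo $N_\nu$.

\begin{assumption}\label{ass:cycle}
Vectors $\rho_i\in\R^n$ and matrices $P_i\in\mathbb S^n$ are given such that, for all $i\in\mathbb D_\nu$,
\begin{gather}
\rho_{\lfloor i+1\rfloor_\nu}=\bar A_{\nu(i)}\rho_i+\bar B_{\nu(i)},\label{eq:rho}\\
P_i\succ0,\qquad \bar A_{\nu(i)}^\top P_{\lfloor i+1\rfloor_\nu}\bar A_{\nu(i)}\prec P_i.\nonumber
\end{gather}
\end{assumption}

\subsection{Augmented delay-free model}
As in \cite{portilla26}, write $\sigma=\nu(\theta_1)$ and $u_\sigma=\nu(u)$ with $\theta_1,u\in\mathbb D_\nu$, and store the previous values of $x$ and $\theta_1$ in $x_1$ and $\theta_2$. Then \eqref{eq:plant} becomes
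\begin{equation}\label{eq:model}
\begin{aligned}
x^+&=(\bar A_{\nu(\theta_1)}+\delta A_{\nu(\theta_1)})x+\bar B_{\nu(\theta_1)}+\delta B_{\nu(\theta_1)},\\
x_1^+&=x,\qquad \theta_1^+=u,\qquad \theta_2^+=\theta_1,
\end{aligned}
\end{equation}
with state $\xi=\col(x,x_1,\theta_1,\theta_2)\in\mathbb H_\nu:=\R^{2n}\times\mathbb D_\nu^2$.

\subsection{Stability objectives}
The attractor has the form
\begin{equation}\label{eq:S}
\mathcal S_\nu=\{\xi\in\mathbb H_\nu^\star:\ V(\xi)\le1\},
\end{equation}
where $\mathbb H_\nu^\star\subset\mathbb H_\nu$ and $V$ are specified in the next section. In \cite{portilla26}, this set is called \emph{ultimately robustly globally exponentially stable}. The term is not formally defined there. The property established by the proof is that, for the given $\gamma\in(0,1)$, all closed-loop trajectories and all $k\ge1$,
\begin{equation}\label{eq:goal}
\begin{gathered}
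\xi(k)\in\mathbb H_\nu^\star,\\
V(\xi(k))-1\le(1-\gamma)^k\big(V(\xi(0))-1\big).
\end{gathered}
\end{equation}
This includes the forward invariance of $\mathcal S_\nu$. Our objectives are:
\begin{itemize}
\item to prove \eqref{eq:goal} directly from the matrix conditions (Theorem~\ref{th:main});
\item to deduce exponential stability in the usual sense of the distance to $\mathcal S_\nu$, so that this reading of the term is covered as well (Corollary~\ref{cor:dist}).
\end{itemize}

\section{Robust predictive control}
\subsection{The predictive control law}
The nominal prediction of $x^+$, and the prediction of $x$ made one step earlier, are
\begin{equation*}
\chi_{1|0}=\bar A_{\nu(\theta_1)}x+\bar B_{\nu(\theta_1)},\quad
\chi_{1|1}=\bar A_{\nu(\theta_2)}x_1+\bar B_{\nu(\theta_2)}.
\end{equation*}
The control law selects
\begin{equation}\label{eq:control}
u\in\argmin_{i\in\mathbb D_\nu}\|\chi_{1|0}-\rho_i\|_{P_i}^2.
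\end{equation}
A \emph{closed-loop trajectory} is any solution of \eqref{eq:model} and \eqref{eq:control}, for any initial state in $\mathbb H_\nu$, any uncertainty sequence satisfying \eqref{eq:polytope}, and any way of breaking ties. The states whose memory agrees with the law form the set
\begin{equation*}
\mathbb H_\nu^\star=\Big\{\xi\in\mathbb H_\nu:\ \theta_1\in\argmin_{i\in\mathbb D_\nu}\|\chi_{1|1}-\rho_i\|_{P_i}^2\Big\}.
\end{equation*}
We split $x-\rho_{\theta_1}$ into its predicted value and the prediction error,
\begin{equation*}
y=\chi_{1|1}-\rho_{\theta_1},\qquad e=x-\chi_{1|1},\qquad z=\col(y,e),
\end{equation*}
so that $Jz=x-\rho_{\theta_1}$ with $J=\begin{bmatrix}I_n&I_n\end{bmatrix}$.

\subsection{Main result}
The following is \cite[Theorem~2]{portilla26}, with a slightly sharper conclusion.

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:cycle} hold, and let $\gamma\in(0,1)$, $\mu>0$, $Z_1,Z_3\in\mathbb S^n$ and $Z_2\in\R^{n\times n}$. For $i\in\mathbb D_\nu$, $\delta A\in\R^{n\times n}$ and $\delta B\in\R^n$, put $j=\lfloor i+1\rfloor_\nu$, $\delta_i=\delta A\rho_i+\delta B$, and
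\begin{gather*}
\Omega_i=\begin{bmatrix}\mu P_i-Z_1&Z_2\\ \star&Z_3\end{bmatrix},\\
\Psi_i=\begin{bsmallmatrix}
(1-\gamma)\Omega_i&0&\mu(\bar A_{\nu(i)}J)^\top P_j&(\delta AJ)^\top Z_2^\top&(\delta AJ)^\top Z_3\\
\star&\gamma&0&\delta_i^\top Z_2^\top&\delta_i^\top Z_3\\
\star&\star&\mu P_j&0&0\\
\star&\star&\star&Z_1&0\\
\star&\star&\star&\star&Z_3
\end{bsmallmatrix}.
\end{gather*}
Suppose that, for all $i\in\mathbb D_\nu$ and $\ell\in\mathbb L$,
\begin{equation}\label{eq:lmi}
\Psi_i\succ0\quad\text{at}\quad[\delta A,\delta B]=[\delta A_{\nu(i)}^\ell,\delta B_{\nu(i)}^\ell].
\end{equation}
Then, with $V(\xi)=z^\top\Omega_{\theta_1}z$, the set $\mathcal S_\nu$ in \eqref{eq:S} is ultimately robustly globally exponentially stable, in the sense of \eqref{eq:goal}. Moreover, there is $r\in(0,1)$ such that every closed-loop trajectory satisfies
\begin{equation}\label{eq:decay}
V(\xi(k))-r\le(1-\gamma)^k\big(V(\xi(0))-r\big),\quad k\ge0,
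\end{equation}
and enters $\mathcal S_\nu$ in finite time.
\end{theorem}

\begin{proof}
Choose $\varepsilon\in(0,\gamma)$ such that $\Psi_i\succeq\varepsilon I$ in each of the finitely many cases \eqref{eq:lmi}. Since $\Psi_i$ is affine in $[\delta A,\delta B]$, this bound holds on the whole polytope of mode $\nu(i)$.

Consider one step of a trajectory, with $i=\theta_1$, $j=\lfloor i+1\rfloor_\nu$ and current uncertainty $[\delta A,\delta B]$. By \eqref{eq:model}, we have $\chi_{1|1}^+=\chi_{1|0}$ and $\theta_1^+=u$. Hence $y^+=\chi_{1|0}-\rho_u$, and $\xi^+\in\mathbb H_\nu^\star$ by \eqref{eq:control}. From $Jz=x-\rho_i$ and \eqref{eq:rho},
\begin{equation}\label{eq:step}
\begin{aligned}
a&:=\chi_{1|0}-\rho_j=\bar A_{\nu(i)}Jz,\\
e^+&\phantom{:}=x^+-\chi_{1|0}=\delta AJz+\delta_i.
\end{aligned}
\end{equation}

Evaluate $\Psi_i$ on the vector
\begin{equation*}
w=\col(z,\,1,\,-a,\,-y^+,\,-e^+).
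\end{equation*}
The diagonal blocks contribute
\begin{equation*}
(1-\gamma)V(\xi)+\gamma+\mu\|a\|_{P_j}^2+\|y^+\|_{Z_1}^2+\|e^+\|_{Z_3}^2,
\end{equation*}
and, by \eqref{eq:step}, the off-diagonal blocks contribute
\begin{equation*}
-2\mu\|a\|_{P_j}^2-2y^{+\top}Z_2e^+-2\|e^+\|_{Z_3}^2.
\end{equation*}
Since $V(\xi^+)=\mu\|y^+\|_{P_u}^2-\|y^+\|_{Z_1}^2+2y^{+\top}Z_2e^++\|e^+\|_{Z_3}^2$, the sum is
\begin{equation}\label{eq:identity}
\boxed{\begin{aligned}
w^\top\Psi_iw={}&(1-\gamma)V(\xi)+\gamma-V(\xi^+)\\
&-\mu\big(\|a\|_{P_j}^2-\|y^+\|_{P_u}^2\big).
\end{aligned}}
\end{equation}

The left-hand side is at least $\varepsilon$, because $\|w\|\ge1$. The last parenthesis is nonnegative, because $u$ is a minimizer in \eqref{eq:control}. With $r=1-\varepsilon/\gamma$, we obtain
\begin{equation}\label{eq:onestep}
V(\xi^+)\le(1-\gamma)V(\xi)+\gamma r.
\end{equation}
Subtracting $r$ and iterating gives \eqref{eq:decay}. Since $r<1$ and $\xi(k)\in\mathbb H_\nu^\star$ for $k\ge1$, both \eqref{eq:goal} and the finite-time entry follow.
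\end{proof}

\begin{remark}\label{rem:statement}
The statement in \cite{portilla26} also requires $Z_1,Z_3,\Omega_i\succ0$, which already follows from the diagonal blocks of \eqref{eq:lmi}. We have corrected two misprints in it. First, $Z_2$ is declared there in $\R^n$, whereas the block sizes require $\R^{n\times n}$. Second, the displayed set $\mathcal S_\nu$ has $x-\chi_{1|0}$ in place of $e=x-\chi_{1|1}$. The proof in \cite{portilla26} works with $e$, as we do, and Section~\ref{sec:example} shows that the statement with $x-\chi_{1|0}$ is false.
\end{remark}

\begin{remark}
The choice of $w$ explains why two steps of the original proof disappear. Taking a Schur complement amounts to minimizing the quadratic form of $\Psi_i$ over the last three blocks of its argument. The minimizer has $-Z_1^{-1}Z_2e^+$ where $w$ has $-y^+$, and the two values differ by $\|y^+-Z_1^{-1}Z_2e^+\|_{Z_1}^2$. This is exactly the square discarded in \cite{portilla26} to bound $V(\xi^+)$. The two operations therefore undo each other.
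\end{remark}

The proof of the theorem is complete at this point. We add an estimate that is not given in \cite{portilla26}. Let $d(\xi)$ be the Euclidean distance in $\R^{2n+2}$ from $\xi$ to $\mathcal S_\nu$, which is nonempty by Theorem~\ref{th:main}.

\begin{corollary}\label{cor:dist}
Under the hypotheses of Theorem~\ref{th:main}, there is $c\ge1$ such that every closed-loop trajectory satisfies
\begin{equation*}
d(\xi(k))\le c\,(1-\gamma)^{k/2}\,d(\xi(0)),\qquad k\ge0.
\end{equation*}
\end{corollary}

\begin{proof}
Write $d_k=d(\xi(k))$ and $V_k=V(\xi(k))$, and let $\lesssim$ denote an inequality up to a factor independent of $k$ and of the trajectory. We have $x=\rho_{\theta_1}+Jz$ and $\Omega_i\succ0$, while \eqref{eq:model} gives $\|\xi^+\|\lesssim1+\|x\|$. Hence
\begin{equation}\label{eq:growth}
d(\xi^+)^2+V(\xi^+)\lesssim1+\|x\|^2\lesssim1+V(\xi).
\end{equation}

If $d(\xi)<\eta<1$, then some point of $\mathcal S_\nu$ lies within $\eta$ of $\xi$, and it has the same integer components $\theta_1,\theta_2$. For fixed $\theta_1,\theta_2$, the function $\sqrt V$ is a norm of an affine function of $(x,x_1)$. Thus $V(\xi)\le(1+L\eta)^2$ for a constant $L$. By \eqref{eq:onestep} and $r<1$, we can fix $\eta>0$ so small that $d(\xi)<\eta$ implies $\xi^+\in\mathcal S_\nu$.

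It suffices to consider $k\ge1$ with $\xi(k)\notin\mathcal S_\nu$. Invariance then forces $d_0\ge\eta$. By \eqref{eq:growth}, the component $x$ is bounded on $\mathcal S_\nu$, so
\begin{equation*}
d_1^2+V_1\lesssim1+\|x(0)\|^2\lesssim1+d_0^2\lesssim d_0^2.
\end{equation*}
This settles $k=1$. If $k\ge2$, then $\xi(k-1)\in\mathbb H_\nu^\star\setminus\mathcal S_\nu$, so $V_{k-1}>1$. Using \eqref{eq:growth}, and then \eqref{eq:decay} from time $1$, we get
\begin{align*}
d_k^2&\lesssim1+V_{k-1}\le\tfrac{2}{1-r}(V_{k-1}-r)\\
&\lesssim(1-\gamma)^{k-2}V_1\lesssim(1-\gamma)^kd_0^2.
\end{align*}
\end{proof}

\section{Illustrative example}\label{sec:example}
Take $n=1$ and two modes with
\begin{equation*}
\bar A_m=\delta A_m=0,\quad \bar B_1=1,\quad \bar B_2=-1,\quad |\delta B_m|\le\tfrac12.
\end{equation*}
For the cycle of period two with $\nu(1)=1$ and $\nu(2)=2$, Assumption~\ref{ass:cycle} holds with $\rho_1=-1$, $\rho_2=1$ and $P_1=P_2=1$. Choose $\gamma=\frac12$, $\mu=2$, $Z_1=Z_3=1$ and $Z_2=0$, so that $\Omega_i=I_2$. The matrix $\Psi_i$ has diagonal $(\frac12,\frac12,\frac12,2,1,1)$. Its other entries vanish, except for $\delta B$ in positions $(3,6)$ and $(6,3)$. Since $\delta B^2\le\frac14<\frac12$, condition \eqref{eq:lmi} holds.

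Here $\chi_{1|0}=-\rho_{\theta_1}$ at every state, so the law \eqref{eq:control} alternates between the two modes. For $k\ge1$, every trajectory has $y=0$ and $|e|=|x-\rho_{\theta_1}|\le\frac12$. It therefore lies in $\mathcal S_\nu$, in agreement with Theorem~\ref{th:main}.

Now replace $e$ by $x-\chi_{1|0}=x+\rho_{\theta_1}$ in the definition of $\mathcal S_\nu$. All points of the resulting set satisfy $|x+\rho_{\theta_1}|\le1$, whereas every trajectory satisfies $|x+\rho_{\theta_1}|\ge\frac32$ for $k\ge1$. Points with different values of $\theta_1$ are at least $1$ apart, so the trajectory stays at distance at least $\frac12$ from this set. The second correction in Remark~\ref{rem:statement} is thus needed.

\section{Conclusions}
We have reproved the robust stabilization theorem of \cite{portilla26} for switched affine systems with polytopic uncertainties and a unit input delay. The argument consists of identity \eqref{eq:identity}, the convexity of the uncertainty set and the minimizing property of the switching law. Under the same matrix conditions, the attractor is reached in finite time and is globally exponentially stable for the Euclidean distance. Longer delays are not treated here.

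\end{document}
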